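\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amsthm,amssymb,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Reach}{\mathrm{Reach}}
\newcommand{\Sum}{\mathrm{Sum}}
\DeclareMathOperator{\inter}{int}

\begin{document}

\title{Mean Square Regions of Attraction of Periodic Markov Jump Linear Systems under Bounded Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the largest region of attraction of a periodic Markov jump linear system with observed modes, under norm constraints that must hold with probability one. Suppose first that the mean square must decay faster than every power of time. We show that the region is then, up to its boundary, the sum of an invariant subspace and a compact worst-case invariant set. Regions without interior reduce to this form in finitely many steps. With input constraints only, the region is the whole space iff the system is mean square stabilizable and its joint spectral radius, modulo the mean square stable subspace, is at most one. For convergence with no prescribed rate, we give an outer bound of the same form. It is exact up to its boundary if it has interior, the system is stabilizable, and the stable blocks that drive its $d$ marginal blocks are stable in the moment of order $2^d$. The last condition is automatic unless $1$ is a multiple eigenvalue of the one-period covariance operator. Its order is sharp for $d=2$ and must grow exponentially with $d$.
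\end{abstract}

\section{Introduction}

Markov jump linear systems (MJLS) describe plants whose dynamics change at random times, for instance through faults \cite{costa}. When inputs and states are constrained, a basic question is from which initial states the plant can still be brought to rest. Shrivastava and Oguri \cite[Problem 2]{so24} ask for the largest such set for periodic MJLS, with mean square convergence and constraints that hold with probability one. They compute ellipsoidal subsets of it by semidefinite programming, and have since extended their synthesis to stationkeeping under missed thrust \cite{so26}. Other inner estimates come from constrained quadratic control \cite{costa99} and predictive control \cite{patrinos}.

For a single time-invariant mode with bounded inputs, the answer is classical. Every state can be steered to zero iff the system is stabilizable and has no eigenvalue outside the closed unit disc \cite{sontag}, and a bounded feedback then does so \cite{teel,yss}. For a general stabilizable system, the region is the sum of the center-stable subspace and a bounded convex set \cite{hulin}.

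For random dynamics only parts of this picture are available. Nonpositive Lyapunov exponents and uniform local controllability give global null controllability along almost every coefficient path, when that path is known in advance \cite{cj}. Bounded inputs can keep the mean square bounded when the state matrix is fixed and Lyapunov stable \cite{ramponi,chatterjee}. Impossibility conditions for It\^o systems appear in \cite{ck}. To our knowledge, no counterpart of the classical criterion is known for mean square convergence when the state matrix jumps. Both obvious candidates fail. Joint spectral radius at most one is not necessary, since a mean square stable system can violate it. Spectral radius at most one of the covariance operator is not sufficient, even for a stabilizable scalar plant (Section~\ref{sec:ex}).

This paper makes three contributions, for arbitrary mode matrices and an arbitrary finite Markov chain. First, Theorem~\ref{thm:rapid} determines, up to its relative boundary, the set of states whose mean square can be made to decay faster than every power of time. Corollary~\ref{cor:global} deduces a necessary and sufficient condition for this set to be the whole space. Second, Theorem~\ref{thm:plain} treats convergence with no prescribed rate. It gives an outer bound for every plant, which is exact up to its boundary under stabilizability, nonempty interior and a moment condition. Third, Theorem~\ref{thm:sharp} shows that this moment condition cannot be removed, and that its order must be exponential in the number of marginal blocks. The cause is that a mean square stable block can have excursions with power-law tails, as in \cite{kesten}, which saturated marginal blocks then amplify.

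\subsection{Notation}
$\|\cdot\|$ is the Euclidean or induced norm, and $\|X\|_q=(\E\|X\|^q)^{1/q}$. $\E_i$ is expectation given the initial mode $i$. The letters $C,c$ denote positive constants that may change from line to line. Inclusions, sums, spans and interiors of mode-dependent sets are taken mode by mode.

\section{Background}

\subsection{Constrained Periodic MJLS}
The system of \cite{so24} is
\begin{equation}\label{eq:sys}
\begin{gathered}
x_{k+1}=A_k(\omega_k)x_k+B_k(\omega_k)u_k,\\
\|u_k\|\le u_m(\omega_k),\qquad \|H_k(\omega_k)x_k\|\le1 .
\end{gathered}
\end{equation}
Here $\omega_k$ is an observed finite homogeneous Markov chain, the matrices are $T$-periodic, and $u_m>0$. The matrices $H_k$ may be singular or zero. We rescale the inputs so that $u_m=1$.

The pair $\theta_k=(k\bmod T,\omega_k)$ is again a finite homogeneous chain. From now on its values are called modes, $p_{ij}$ are its transition probabilities, and $i\to j$ means $p_{ij}>0$. Let $\cM_k=\sigma(\theta_0,\dots,\theta_k)$. Since we will pass to quotients and subspaces, we work in a slightly larger class.

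\begin{definition}
A \emph{plant} consists of Euclidean spaces $V(i)$, subspaces $Z(i)\subset V(i)\times\mathbb R^{n_u}$, and linear maps $H_i$, $A_{ij}$, $B_{ij}$ for $i\to j$. A \emph{trajectory} is a sequence of $\cM_k$-measurable pairs $(x_k,u_k)\in Z(\theta_k)$ with
\[
x_{k+1}=A_{\theta_k\theta_{k+1}}x_k+B_{\theta_k\theta_{k+1}}u_k .
\]
It is \emph{admissible} if $\chi_k\triangleq\max\{\|H_{\theta_k}x_k\|,\|u_k\|\}\le1$ for all $k$.
\end{definition}

For \eqref{eq:sys}, $Z(i)$ is the whole space and the matrices do not depend on $j$. Only finite histories of positive probability are considered. Thus each $x_k$ takes finitely many values, and a constraint holds with probability one iff it holds on every history. Trajectories from a given mode can be added and scaled.

\begin{definition}
The \emph{region of attraction} $\cR(i)$ is the set of $x_0\in V(i)$ from which some admissible trajectory has $\E_i\|x_k\|^2\to0$. The \emph{rapid region} $\cR^*(i)$ is defined by requiring $k^m\E_i\|x_k\|^2\to0$ for every $m$ instead. The subspace $V_s(i)$ is defined like $\cR(i)$, without admissibility. The plant is \emph{stabilizable} if $V_s=V$.
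\end{definition}

A mean square stable linear loop converges exponentially, so the ellipsoids of \cite{so24} lie in $\cR^*$.

\begin{lemma}\label{lem:block}
If the plant is stabilizable and $\eta>0$, there are $N,\Lambda\ge1$ and, from every initial state and mode, a \emph{block trajectory} with
\[
\|x_N\|_2\le\eta\|x_0\|,\qquad \|x_k\|,\ \chi_k\le\Lambda\|x_0\|\quad(k\le N).
\]
\end{lemma}
\begin{proof}
Choose convergent trajectories from a basis of each $V(i)$, superpose them, and take $N$ large.
\end{proof}

Repeating blocks with $\eta<1$ gives a finite quadratic cost. By Riccati theory \cite{costa}, our notion therefore agrees for \eqref{eq:sys} with mean square stabilizability by periodic linear feedback.

\subsection{Invariant Families and Their Growth}
A \emph{family} $L$ assigns a subspace $L(i)\subset V(i)$ to each mode. It is \emph{invariant} if $A_{ij}L(i)\subset L(j)$ whenever $i\to j$. A \emph{layer} is a quotient of two nested invariant families, with the induced maps $A_{ij}$. We identify quotients with orthogonal complements. A nonzero layer is \emph{irreducible} if its only invariant families are zero and itself.

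A \emph{flag} of $L$ is a chain $L_0\subset\dots\subset L_n=L$ of invariant families. Its layers are $L_0$ (the lowest) and the $L_j/L_{j-1}$. In adapted bases a flag is a block triangular form, in which higher layers drive lower ones.

On a given layer, let $\Phi(k,l)$ be the uncontrolled transition matrix from time $l$ to time $k$, and set
\[
\varphi_q(k)=\max_i\big(\E_i\|\Phi(k,0)\|^q\big)^{1/q}.
\]
Let $\varphi_\infty(k)$ be the maximum of $\|\Phi(k,0)\|$ over all histories. The \emph{joint spectral radius} is $\hat\rho=\lim_k\varphi_\infty(k)^{1/k}$.

\begin{definition}
A layer is \emph{$q$-stable} if $\varphi_q(k)\to0$, \emph{mean square stable} (MSS) if it is $2$-stable, and \emph{bounded} if $\varphi_\infty$ is bounded. It is \emph{tame} if it has a flag in which every layer is MSS or bounded.
\end{definition}

The covariance operator and its adjoint act on tuples of symmetric matrices by
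\begin{align*}
\cT(X)(j)&=\textstyle\sum_ip_{ij}A_{ij}X(i)A_{ij}^\top,\\
\mathcal L(P)(i)&=\textstyle\sum_jp_{ij}A_{ij}^\top P(j)A_{ij}.
\end{align*}
A layer is MSS iff their spectral radius is below one \cite{costa}. By the Perron--Frobenius theorem for cones, this radius is an eigenvalue with a positive semidefinite eigenvector. For \eqref{eq:sys}, the characteristic polynomial of $\cT$ is $\det(\lambda^TI-\mathcal G_T)$, where $\mathcal G_T$ is the uncontrolled one-period covariance operator of \cite{so24}, acting on symmetric matrices.

A \emph{forced solution} on a layer $L$ satisfies $y_{k+1}=A_{\theta_k\theta_{k+1}}y_k+f_k$, where $f_k$ is $\cM_{k+1}$-measurable. We call it \emph{$b$-forced} if $\|f_k\|\le b$ always. The Markov property gives
\begin{equation}\label{eq:voc}
\|y_k\|_q\le\varphi_q(k)\|y_0\|+\sum_{l=1}^k\varphi_q(k-l)\|f_{l-1}\|_q .
\end{equation}
If $Y\subset L$ is invariant, the component $z_k$ of $y_k$ in $L/Y$ is a forced solution there. The component in $Y$ is a forced solution with forcing at most $C(\|z_k\|+\|f_k\|)$. We call this \emph{splitting along $Y$}.

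The next lemma collects standard facts; see \cite{jungers} for (c).

\begin{lemma}\label{lem:basic}
Let $L$ be a layer.
\begin{enumerate}
\item[(a)] If $L$ is $q$-stable, then $\varphi_q$ decays exponentially, and $L$ is $q'$-stable for all $q'\le q$ and some $q'>q$. If $Y$ and $L/Y$ are MSS, so is $L$.
\item[(b)] If $L$ is tame, there are $q>2$ and $C$ such that all $b$-forced solutions obey $\|y_k\|_q\le C(1+k)^C(\|y_0\|+b)$.
\item[(c)] $\hat\rho(L)\le1$ iff $L$ has a flag with bounded layers.
\item[(d)] Let $\hat\rho(L)>1$ and $b>0$. There are a cycle of modes of length $\ell$, a number $\mu>1$ and a state $y_0$ such that every $b$-forced solution from $y_0$ has $\|y_{n\ell}\|\ge\mu^n$ when the chain begins with $n$ turns of the cycle.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Since $\varphi_q$ is submultiplicative, $q$-stability means that $\varphi_q(k)<1$ for one $k$. This number is continuous and nondecreasing in $q$. For the last claim, split along $Y$ and use \eqref{eq:voc}.

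(b) By (a), for some $q>2$ the function $\varphi_q$ is bounded on every layer of the flag. Apply \eqref{eq:voc} from the top layer down.

(c) A flag with bounded layers gives polynomial growth. For the converse, take a flag with irreducible layers. In each layer the vectors with bounded orbits form an invariant family. If it were zero, every unit vector would be more than doubled along some path, of bounded length by compactness. Concatenating such paths would give $\hat\rho>1$. So the family is the whole layer, which is then bounded.

(d) The Berger--Wang theorem \cite{bw} states that the joint spectral radius of a finite matrix set is the supremum, over products of any length $\ell$, of the $\ell$th root of the spectral radius. Apply it to the $A_{ij}$, extended by zero to $\bigoplus_iL(i)$. Products that do not follow a cycle are nilpotent. Hence some cycle product has a unit left eigenvector $w$ whose eigenvalue has modulus $\mu>1$. Along the cycle, $|w^*y_{(n+1)\ell}|\ge\mu|w^*y_{n\ell}|-Cb$. Take $|w^*y_0|\ge1+Cb/(\mu-1)$.
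\end{proof}

\subsection{A Martingale Inequality}
\begin{lemma}[Burkholder--Rosenthal; see \cite{hitczenko}]\label{lem:ros}
Let $r\ge2$ and let $(\cH_n)$ be a filtration. Suppose $X_n$ is $\cH_n$-measurable, $a_n\ge0$ is $\cH_{n-1}$-measurable, and $\E[|X_n|^r|\cH_{n-1}]\le a_n^r$. Then, for finite sums and an absolute constant $C$,
\[
\Big\|\sum_n\big(X_n-\E[X_n|\cH_{n-1}]\big)\Big\|_r\le Cr\Big\|\Big(\sum_na_n^2\Big)^{1/2}\Big\|_r .
\]
\end{lemma}
Indeed, for martingale differences $D_n$ the cited inequality bounds $\|\sum D_n\|_r$ by $Cr$ times $\|(\sum\E[D_n^2|\cH_{n-1}])^{1/2}\|_r+\|\max|D_n|\|_r$. Here $\E\max|D_n|^r\le2^r\E\sum a_n^r\le2^r\E(\sum a_n^2)^{r/2}$.

\section{Criteria for the Region of Attraction}

\subsection{Main Results}
Let $\cU$ be the largest invariant family whose vectors satisfy $H_ix=0$ and $(x,0)\in Z(i)$. For \eqref{eq:sys} without state constraints, $\cU=V$. If $L\subset\cU$ is invariant, then $V/L$ is again a plant. Its trajectories lift to $V$ with the same inputs and the same $\chi_k$. We use three invariant families in $\cU$:
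\begin{itemize}
\item $\cS$, the largest one that is MSS;
\item $\cW$, the largest one containing $\cS$ with $\hat\rho(\cW/\cS)\le1$;
\item $\cW^+$, the largest one that is tame.
\end{itemize}
They exist by Lemma~\ref{lem:basic}(a),(c): since $(L+L')/L$ is a quotient of $L'$, each property is preserved under sums. Also $\cS\subset\cW\subset\cW^+$. By maximality, neither $\cU/\cW$ nor $\cU/\cW^+$ contains a nonzero bounded invariant family.

\begin{definition}
For invariant $L\subset\cU$, the \emph{kernel} $\cK_L(i)$ is the set of states from which some admissible trajectory keeps $\operatorname{dist}(x_k,L(\theta_k))$ below a constant, at all times and on all histories.
\end{definition}

The kernel is a worst-case controlled invariant set in the sense of \cite{bertsekas}. Given $L$, it depends on which transitions are possible but not on their probabilities.

\begin{theorem}\label{thm:rapid}
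The following hold for every plant.
\begin{enumerate}
\item[(a)] $\cR^*\subset\cK_\cW$, and $\cK_\cW$ is the sum of $\cW$ and a compact convex symmetric set.
\item[(b)] If the plant is stabilizable and every $\cK_\cW(i)$ has nonempty interior, then
\[
\inter\cK_\cW\subset\cR^*\subset\cK_\cW .
\]
For each compact subset of $\inter\cK_\cW$ there are $C,\alpha>0$ and admissible trajectories from its points with $\E\|x_k\|^2\le C\exp(-k^\alpha)$.
\item[(c)] Otherwise $V'=V_s\cap\operatorname{span}\cK_\cW$ differs from $V$, and $\cR^*$ is the rapid region of the plant restricted to $V'$. After at most $\sum_i\dim V(i)$ restrictions, (b) applies.
\end{enumerate}
\end{theorem}

For convergence without a rate we use the following condition.

\smallskip
\noindent\textbf{(M)} For some $d\ge1$, $\cW^+$ has a flag whose lowest layer is MSS (possibly zero) and whose other layers, apart from at most $d$ bounded ones, are $2^d$-stable.

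\begin{theorem}\label{thm:plain}
The following hold for every plant.
\begin{enumerate}
\item[(a)] $\cR\subset\cK_{\cW^+}$, and $\cK_{\cW^+}$ is the sum of $\cW^+$ and a compact convex symmetric set.
\item[(b)] If the plant is stabilizable, every $\cK_{\cW^+}(i)$ has nonempty interior, and \textup{(M)} holds, then
\[
\inter\cK_{\cW^+}\subset\cR\subset\cK_{\cW^+}.
\]
\item[(c)] System \eqref{eq:sys} satisfies \textup{(M)} if $1$ is not an algebraically multiple eigenvalue of $\mathcal G_T$, or if $A_k(\omega)$ does not depend on $\omega$.
\end{enumerate}
\end{theorem}

A subspace plus a compact set fills $V$ only if the subspace does. The two theorems therefore give the jump analogue of the criterion of \cite{sontag,yss}.

\begin{corollary}\label{cor:global}
Consider \eqref{eq:sys} without state constraints, with any input bound $u_m>0$.
\begin{enumerate}
\item[(a)] $\cR^*=V$ iff the system is stabilizable and $\hat\rho(V/\cS)\le1$.
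\item[(b)] If $\cR=V$, the system is stabilizable and $V$ is tame. The converse holds under \textup{(M)}.
\end{enumerate}
\end{corollary}

\begin{remark}
These results describe structure and do not give a general algorithm. Whether $\hat\rho\le1$ is undecidable for general matrix sets \cite{bt}.
\end{remark}

The outer bounds are proved next, and the remaining parts in Section~\ref{sec:design}.

\subsection{Outer Bounds}
We call a trajectory a \emph{witness} for one of the sets $\cR$, $\cR^*$, $\cK_L$ if it has the property that defines that set.

\begin{lemma}\label{lem:lin}
Let $D$ be $\cR$, $\cR^*$ or $\cK_L$, and let $\cN(i)$ be the largest subspace contained in $D(i)$. Then $\cN$ is invariant and $\cN\subset\cU$. Witnesses stay in $D$, which lies within a bounded distance of $\cN$. There is one $b$ such that the projection on $\cN$ of every witness is $b$-forced.
\end{lemma}
\begin{proof}
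A witness conditioned on a finite history is again a witness, because that history has positive probability. So witnesses stay in $D$. By superposition, $D(i)$ is convex and symmetric. Its gauge $g_i$ is a seminorm on $\operatorname{span}D(i)$ with null space $\cN(i)$, so $D$ is bounded modulo $\cN$.

Let $x\in\cN(i)$, and let $v_t$ be the first input of a witness from $tx$. Then $\|v_t\|\le1$, $\|H_ix\|\le1/t$, $(x,v_t/t)\in Z(i)$, and
\[
g_j(A_{ij}x+B_{ij}v_t/t)\le1/t\qquad(i\to j).
\]
Letting $t\to\infty$ gives $H_ix=0$, $(x,0)\in Z(i)$ and $A_{ij}x\in\cN(j)$. The last claim follows by splitting along $\cN$.
\end{proof}

\begin{lemma}\label{lem:compact}
For $L=\cW$ and $L=\cW^+$, the image of $\cK_L$ in $V/L$ is compact.
\end{lemma}
\begin{proof}
Pass to $V/L$, where this image is $\cK_0$, and apply Lemma~\ref{lem:lin}. From every state of $\cN$ there is a $b$-forced solution that is bounded on all histories. Lemma~\ref{lem:basic}(d) gives $\hat\rho(\cN)\le1$. If $\cN\ne0$, Lemma~\ref{lem:basic}(c) would give a nonzero bounded invariant family in $\cU/L$. So $\cN=0$ and $\cK_0$ is bounded.

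The input ball is compact. Hence each point in the closure of $\cK_0$ has an admissible input that keeps all its successors in that closure. Iterating gives a bounded admissible trajectory, so $\cK_0$ is closed.
\end{proof}

The next lemma identifies the dynamics that a bounded forcing can bring to rest from arbitrarily large states.

\begin{lemma}\label{lem:nec}
Let $L$ be a layer and $b>0$. Suppose that from every state and mode there is a $b$-forced solution with $\|y_k\|_2\to0$.
\begin{enumerate}
\item[(a)] Then $L$ is tame.
\item[(b)] If these solutions decay faster than every power of $k$, then $\hat\rho(L/S)\le1$, where $S$ is the largest MSS invariant family in $L$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both hypotheses pass to quotients of $L$.

(a) We use induction on $\sum_i\dim L(i)$. Let $Y\subset L$ be invariant and irreducible. Then $L/Y$ is tame. Suppose that $Y$ is neither MSS nor bounded. Take $y_0\in Y(i)$ and split the given solution along $Y$. The component in $L/Y$ starts at zero. By Lemma~\ref{lem:basic}(b), the component $v_k$ in $Y$ therefore has a forcing $f'_k$ with
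\begin{equation}\label{eq:poly}
\|f'_k\|_q\le C(1+k)^C ,
\end{equation}
where $q>2$ and $C$ do not depend on $y_0$.

On $Y$ we have $\mathcal L(P)=\rho P$ with $\rho\ge1$ and $0\ne P\succeq0$. The null spaces of the $P(i)$ form an invariant family, so $P\succ0$. Put $\lambda_k=\rho^{-k}P(\theta_k)\Phi(k,0)y_0$. Then $m_k=\lambda_k^\top\Phi(k,0)y_0$ is a nonnegative martingale, and so $\|\lambda_k\|_2\le C\rho^{-k/2}\|y_0\|$.

Let $q'<2$ be conjugate to $q$. We claim that
\begin{equation}\label{eq:dual}
\|\lambda_k\|_{q'}\le Ce^{-ck}\|y_0\| .
\end{equation}
This is clear if $\rho>1$, so let $\rho=1$. Since $Y$ is irreducible and not bounded, no nonzero vector has a bounded orbit. Normalize $m_0=1$. Then some $m_k$ is not constant, and strict concavity gives $\E m_k^{q'/2}<1$. These expectations are nonincreasing in $k$ and continuous in $y_0$. By compactness, one $k$ and one bound below $1$ serve for all modes and all normalized $y_0$. The Markov property now gives \eqref{eq:dual}.

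From $\mathcal L(P)=\rho P$ we get
\[
\E[\lambda_{k+1}^\top v_{k+1}]=\E[\lambda_k^\top v_k]+\E[\lambda_{k+1}^\top f'_k].
\]
Summing and using \eqref{eq:poly}, \eqref{eq:dual} and H\"older's inequality,
\[
\E[\lambda_k^\top v_k]\ge c\|y_0\|^2-C\|y_0\|\qquad\text{for all }k .
\]
The left side is at most $C\|y_0\|\|v_k\|_2$, which tends to zero. For large $y_0$ this is a contradiction. So $Y$ is MSS or bounded, and $L$ is tame.

(b) Replace $L$ by $L/S$, which has no nonzero MSS invariant family by Lemma~\ref{lem:basic}(a). The vectors with $\|\Phi(k,0)y\|_2\to0$ form such a family, so only $y=0$ has this property.

For $y\in L(i)$, let $X_y$ be the tuple with $yy^\top$ in position $i$ and zeros elsewhere. Then $\E_i\|\Phi(t,0)y\|^2$ is the trace norm of $\cT^tX_y$. Let $\Pi$ be the spectral projection of $\cT$ for the eigenvalues of modulus at least one. We have $\Pi X_y\ne0$ for $y\ne0$, hence $\|\Pi X_y\|\ge c\|y\|^2$ by compactness. On the range of $\Pi$, the powers of $\cT^{-1}$ grow at most polynomially. Therefore
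\begin{equation}\label{eq:lower}
\|\Phi(t,0)y\|_2\ge c(1+t)^{-\beta}\|y\|
\end{equation}
for some $\beta>0$. By (a) and Lemma~\ref{lem:basic}(b), we may enlarge $\beta$ so that $b$-forced solutions from zero have $L^2$ norm at most $C(1+t)^\beta$.

Suppose $\hat\rho(L)>1$, and take the cycle, $\mu$ and $y_0$ from Lemma~\ref{lem:basic}(d). The chain begins with $n$ turns of the cycle with probability $\pi^n$, for some $\pi>0$. Conditionally on this event, \eqref{eq:lower} shows that the $L^2$ norm of $y_{n\ell+t}$ is at least
\[
c(1+t)^{-\beta}\mu^n-C(1+t)^\beta .
\]
For $t_n=\lfloor\mu^{n/(3\beta)}\rfloor$ and large $n$, this exceeds one. Thus $\E\|y_{n\ell+t_n}\|^2\ge\pi^n$, which is at least a fixed negative power of $n\ell+t_n$. This contradicts the assumed decay.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:rapid}(a) and \ref{thm:plain}(a)]
The form of the kernels follows from Lemma~\ref{lem:compact}. For $D=\cR$, Lemmas~\ref{lem:lin} and \ref{lem:nec}(a) give $\cN\subset\cW^+$. Witnesses thus stay within a bounded distance of $\cW^+$, so $\cR\subset\cK_{\cW^+}$. For $D=\cR^*$, Lemma~\ref{lem:nec}(b) gives $\hat\rho((\cN+\cS)/\cS)\le1$. Hence $\cN\subset\cW$ and $\cR^*\subset\cK_\cW$.
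\end{proof}

\section{Controller Design}\label{sec:design}

We construct the controller by descending a flag. Adding one marginal block at a time with small inputs is the idea of \cite{teel,yss}. Splitting the state into separately controlled parts is familiar from interpolation control \cite{nguyen}, and negative drift arguments for saturated inputs are used in \cite{ramponi,chatterjee}. The difficulty here is that the blocks already treated need not remain in any neighborhood of zero. We therefore carry moment bounds on their excursions through the induction.

\subsection{Layer-by-Layer Construction}
In this subsection the plant is stabilizable, $L$ is $\cW$ or $\cW^+$, every $\cK_L(i)$ has nonempty interior, and $L_0\subset\dots\subset L_n=L$ is a flag. Each plant $V/L_j$ is then stabilizable. We write $\cK^\circ$ for the image of $\inter\cK_L$ in it, which is an open neighborhood of zero.

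A collection of random variables has \emph{order $p$}, $p<\infty$, if it is bounded in $L^p$. It has \emph{order $\infty$} if, for some $C$ and $\beta$, its $L^r$ norms are at most $Cr^\beta$ for all $r\ge2$. In the proofs, $r=p$ if $p$ is finite, and $r\ge2$ is arbitrary otherwise. Constants do not depend on $r$.

\begin{definition}
The plant $V/L_j$ has property $\Reach(p)$ if, for every compact $D\subset\cK^\circ$ and $\delta>0$, the points of $D$ can be steered admissibly to $\|x_\tau\|\le\delta$, at stopping times $\tau$ for which the variables
\[
\Gamma=\tau+\max_{k\le\tau}\|x_k\|
\]
have order $p$, uniformly over $D$. It has property $\Sum(p)$ if the points of every such $D$ have admissible trajectories for which $\sum_{k\ge0}(\|x_k\|+\|u_k\|)$ has order $p$, uniformly over $D$.
\end{definition}

\begin{lemma}\label{lem:restart}
Let $2<p\le\infty$. Then $\Reach(p)$ implies $\Sum(p/2)$, with trajectories for which $e_k=\|x_k\|+\|u_k\|$ satisfies, uniformly over $D$,
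\[
\E e_k^2\le\begin{cases}C(1+k)^{2-p},&p<\infty,\\ C\exp(-k^\alpha)\text{ for some }\alpha>0,&p=\infty.\end{cases}
\]
\end{lemma}
\begin{proof}
Choose $\delta$ so that the closed $2\delta$-ball lies in $\cK^\circ$. Stage $0$ steers the state to the $\delta$-ball. Stage $m\ge1$ starts from some $x$ with $\|2^mx\|\le2\delta$. It follows $2^{-m}$ times the trajectory that takes $2^mx$ to the $\delta$-ball. If all stages end in finite time, the state is zero and is kept there.

Let $\Gamma_m$ be the unscaled variable of stage $m$, and let $g=\sup_m\|1+\Gamma_m\|_r$. During stage $m$ we have $e_k\le2^{-m}(1+\Gamma_m)$ and $1+k\le\Gamma_0+\dots+\Gamma_m$. Hence $\sum_ke_k\le\sum_m2^{-m}(1+\Gamma_m)^2$, whose $L^{r/2}$ norm is at most $2g^2$. H\"older's inequality also gives
\[
(1+k)^{r-2}\,\E e_k^2\le g^r\sum_m4^{-m}(m+1)^{r-2}\le(Crg)^r .
\]
This settles $p<\infty$. For $p=\infty$ the right side is at most $(Cr^\beta)^r$. For large $k$, choose $r$ with $Cr^\beta=(1+k)/\mathrm e$. Then $\E e_k^2\le(1+k)^2\exp(-ck^{1/\beta})$.
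\end{proof}

The induction starts at the top of the flag.

\begin{lemma}\label{lem:top}
$V/L$ has $\Reach(\infty)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:compact}, the kernel in $V/L$ is the closed unit ball of a mode-dependent norm $|\cdot|$. Scaling a witness gives, from any $x$, a \emph{holding} trajectory with $|x_k|,\chi_k\le|x|$. By Lemma~\ref{lem:block} and equivalence of norms, there are block trajectories with $\E|x_N|\le|x|/2$ and $|x_k|,\chi_k\le\Lambda|x|$.

Let $s=|x|\in(0,1)$ and $\gamma=1/(8\Lambda^2)$. For $N$ steps, follow the convex combination that gives weight $\gamma(1-s)$ to the block trajectory and the remaining weight to the holding one. Along it, $|x_k|$ and $\chi_k$ are at most $s+\gamma\Lambda(1-s)<1$.

Let $\zeta s$ be the final norm of the block trajectory, and put $t=\gamma(1-\zeta)$. Then $|t|\le\gamma\Lambda\le1/8$ and $\E t\ge\gamma/2$. The new norm satisfies $s^+\le s(1-(1-s)t)$, so $1-s^+\ge(1-s)(1+st)$. For $O=s/(1-s)$ this gives
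\[
\frac{\E O^+}{O}\le1-\E\frac{t}{1+st}\le1-\E t+2\E t^2\le1-\frac\gamma4 .
\]
Repeat this step, and keep the state at zero if it arrives there. After $m$ repetitions, $\E|x_{mN}|\le(1-\gamma/4)^mO$, and $O$ is bounded on $D$. The time to reach any ball therefore has an exponential tail, while the state stays bounded.
\end{proof}

\begin{lemma}\label{lem:bdd}
Let $2<p\le\infty$. If $L_j/L_{j-1}$ is bounded and $V/L_j$ has $\Sum(p)$, then $V/L_{j-1}$ has $\Reach(p)$.
\end{lemma}
\begin{proof}
In $V/L_{j-1}$, write $x=y+z$ with $y$ in the layer and $z$ orthogonal to it. Then $(z_k,u_k)$ is a trajectory of $V/L_j$, and it alone determines admissibility. Let $|y|$ be the supremum of $\|\Phi(k,0)y\|$ over all $k\ge0$ and all histories from the current mode. This is a norm with $|y|\ge\|y\|$, and
\begin{equation}\label{eq:nonexp}
|y_{k+1}|\le|y_k|+C_0(\|z_k\|+\|u_k\|).
\end{equation}

\emph{Resetting $z$.} Apply $\Sum(p)$ to a closed ball of radius $\delta_0$ in $\cK^\circ$, and scale down. Every $z$ with $\|z\|\le\delta_0$ then has an admissible trajectory with
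\[
\textstyle\sum_k(\|z_k\|+\|u_k\|)=\|z\|M,
\]
where the variables $M$ have order $p$. To \emph{reset} means to follow this trajectory until $\|z_k\|\le\varepsilon$. A reset takes at most $\|z\|M/\varepsilon$ steps. By \eqref{eq:nonexp}, it raises $|y|$ by at most $C_0\|z\|M$.

\emph{Constants.} Let $\bar M$ bound all the means $\E M$. Choose $C_1$ so that $|y|+C_0\bar M\|z\|\le C_1\|y+z\|$ for all $y,z$. Take $N,\Lambda$ from Lemma~\ref{lem:block} with $\eta=1/(4C_1)$. Then choose $\varepsilon>0$ with $2\varepsilon\le\delta$ and $2\Lambda\varepsilon\le\min\{1,\delta_0\}$.

\emph{The controller.} First follow the trajectory given by $\Sum(p)$ for the image of $D$, until $\|z\|\le\varepsilon$. The duration of this phase, and $\|x_k\|$ and $|y_k|$ during it, are at most a variable $G_0$ of order $p$. Then run the following cycle as long as $|y|>\varepsilon$. Write
\[
x=\Big(1-\frac{\varepsilon}{|y|}\Big)y+\Big(\frac{\varepsilon y}{|y|}+z\Big).
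\]
For $N$ steps, let the first part move without input and let the second follow its block trajectory. The second part has norm at most $2\varepsilon$, so this is admissible. It ends at some $v=v_y+v_z$ with $\|v\|\le2\Lambda\varepsilon\le\delta_0$ and $\E\|v\|\le2\eta\varepsilon$. Finish the cycle with a reset. Then
\begin{equation}\label{eq:drift}
|y^+|\le|y|-\varepsilon+\xi,\qquad\xi=|v_y|+C_0\|v_z\|M .
\end{equation}
Given the history at the start of the cycle, $\E\xi\le2C_1\eta\varepsilon=\varepsilon/2$. The duration of the cycle, $\xi$, and the excess of $\|x_k\|$ over the initial $|y|$ are all at most $G=C(1+M)$.

\emph{Moments.} Let $\nu$ be the number of cycles and $\cH_m$ the history at the end of cycle $m$. Index $\xi$ and $G$ by the cycle. At termination $\|x\|\le2\varepsilon\le\delta$, and $\Gamma\le C\sum_{m=0}^\nu G_m$. Let $g\ge1$ bound $\|G_0\|_r$ and the $L^r$ norm of each $G_m$ given $\cH_{m-1}$. By the strong Markov property, $g$ can be taken finite, and polynomial in $r$ if $p=\infty$.

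Let $\nu'$ be the minimum of $\nu$ and a fixed integer. Summing \eqref{eq:drift},
\[
\frac{\varepsilon\nu'}2\le G_0+\sum_{m=1}^{\nu'}\big(\xi_m-\E[\xi_m|\cH_{m-1}]\big).
\]
Lemma~\ref{lem:ros} with $a_m=g\mathbf 1_{m\le\nu'}$ gives $\|\nu'\|_r\le Cg+Crg\|\nu'\|_r^{1/2}$. Hence $\|\nu'\|_r\le Cr^2g^2$. The same lemma then gives
\[
\Big\|\sum_{m=1}^{\nu'}G_m\Big\|_r\le g\|\nu'\|_r+Crg\|\nu'\|_r^{1/2}\le Cr^2g^3 .
\]
By monotone convergence, $\nu$ is almost surely finite and $\Gamma$ has order $p$.
\end{proof}

\begin{lemma}\label{lem:stable}
Let $2<p<\infty$. If $L_j/L_{j-1}$ is $p$-stable and $V/L_j$ has $\Sum(p)$, then $V/L_{j-1}$ has $\Sum(p)$.
\end{lemma}
\begin{proof}
Use the same inputs, and let $f_k$ be the forcing of the component $y_k$ in the layer. Put $a_0=\|y_0\|$ and $a_k=\|f_{k-1}\|$. Then $a_k$ is $\cM_k$-measurable, $\sum_ka_k$ has order $p$, and
\[
\sum_k\|y_k\|\le\sum_{l\ge0}\sum_{k\ge0}a_k\|\Phi(k+l,k)\| .
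\]
Fix $l\ge1$ and restrict $k$ to one residue class modulo $l$. The $k$th term is $\cM_{k+l}$-measurable, and its $L^p$ norm given $\cM_k$ is at most $a_k\varphi_p(l)$. By Lemma~\ref{lem:ros}, the sum over the class has $L^p$ norm at most $Cp\,\varphi_p(l)\|\sum_ka_k\|_p$. There are $l$ classes, and $\sum_ll\varphi_p(l)<\infty$.
\end{proof}

\subsection{Inner Bounds}
\begin{proof}[Proof of Theorem~\ref{thm:rapid}(b),(c)]
(b) By Lemma~\ref{lem:basic}(c), there is a flag $\cS=L_0\subset\dots\subset L_n=\cW$ in which every $L_j/L_{j-1}$ is bounded. Start with Lemma~\ref{lem:top} and alternate Lemmas~\ref{lem:restart} and \ref{lem:bdd}. This shows that $V/\cS$ has $\Reach(\infty)$. Lemma~\ref{lem:restart} gives the stated decay for the input and for the state modulo $\cS$. Since $\varphi_2$ decays exponentially on $\cS$, \eqref{eq:voc} gives it for the component in $\cS$, with a smaller $\alpha$.

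(c) If a hypothesis of (b) fails, then $V'\ne V$, because a convex symmetric set without interior spans a proper subspace. The restricted plant has state spaces $V'(i)$. Its subspace $Z'(i)$ consists of those $(x,u)\in Z(i)$ with $x\in V'(i)$ and $A_{ij}x+B_{ij}u\in V'(j)$ for all $i\to j$. Its maps are $A_{ij}$ and $B_{ij}$ followed by projection on $V'(j)$. Its trajectories are exactly the original ones that stay in $V'$. Witnesses stay in $\cR^*\subset V'$, so the rapid region is unchanged. Each restriction lowers the total dimension.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plain}(b),(c)]
(b) Take the flag in (M). If all its layers above the lowest are $2^d$-stable, then $\cW^+=\cS=\cW$ and Theorem~\ref{thm:rapid}(b) applies. Otherwise call those that are not $2^d$-stable \emph{marginal}. They are bounded, and there are at most $d$ of them. Choose $q>2^d$ such that the $2^d$-stable layers are $q$-stable.

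By Lemmas~\ref{lem:top} and \ref{lem:restart}, $V/\cW^+$ has $\Sum(q)$. Now descend the flag. A stable layer preserves the order, by Lemma~\ref{lem:stable}. A marginal layer halves it, by Lemmas~\ref{lem:bdd} and \ref{lem:restart}. We thus arrive at the lowest marginal layer $L_j/L_{j-1}$ with $\Sum(p)$ for some $p\ge q/2^{d-1}>2$. By the same two lemmas, the input and the state modulo $L_{j-1}$ can be made to tend to zero in mean square. Since $L_{j-1}$ is MSS, \eqref{eq:voc} gives the same for the full state.

(c) Take a flag of $\cW^+$ with MSS or bounded layers. On a bounded layer that is not MSS, the covariance operator has spectral radius one, and hence the eigenvalue $1$. In adapted bases, $\cT$ is block triangular and these operators are among its diagonal blocks. The eigenvalue $1$ has the same algebraic multiplicity for $\cT$ as for $\mathcal G_T$. If it is not multiple, at most one layer fails to be MSS, and (M) holds with $d=1$.

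If $A_k(\omega)$ does not depend on $\omega$, uncontrolled orbits are deterministic. Lemma~\ref{lem:basic}(b) then gives $\hat\rho(\cW^+)\le1$, and Lemma~\ref{lem:basic}(c) gives (M).
\end{proof}

\subsection{Static Feedback}
The controllers above use memory. The quadratic cost of \cite[Problem 1]{so24}, minimized over all admissible inputs, yields one that does not. For $Q(i),R(i)\succ0$, let
\[
J(x,i)=\inf\ \E_i\sum_{k\ge0}\big(x_k^\top Q(\theta_k)x_k+u_k^\top R(\theta_k)u_k\big)
\]
over the admissible trajectories from $x$.

\begin{theorem}\label{thm:fb}
Under the hypotheses of Theorem~\ref{thm:rapid}(b), $J$ is finite on $\inter\cK_\cW$ and is attained by one static feedback $u_k=K(x_k,\theta_k)$. From $\inter\cK_\cW$, the closed loop is admissible and $\E\|x_k\|^2\to0$. Moreover $\sup_k\E\|x_k\|^2\to0$ as $x_0\to0$. If $\cW=V$, then $K$ is continuous.
\end{theorem}
\begin{proof}
$J$ is convex, vanishes at zero, and is finite on $\inter\cK_\cW$ by Theorem~\ref{thm:rapid}(b). It is therefore continuous there. The admissible inputs from a given state form a closed subset of a countable product of unit balls. By Fatou's lemma the infimum is attained. Conditioning on the first transition gives
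\begin{multline*}
J(x,i)=\min_u\Big\{x^\top Q(i)x+u^\top R(i)u\\+\textstyle\sum_{j:\,i\to j}p_{ij}J(A_{ij}x+B_{ij}u,j)\Big\},
\end{multline*}
where $u$ ranges over the inputs allowed at $(x,i)$. Where $J$ is finite, strict convexity gives a unique minimizer $K(x,i)$.

Iterating this equation shows that the closed loop is well defined and has cost at most $J$. Hence $\sum_k\E\|x_k\|^2\le CJ(x_0,i)$, which gives both limits. If $\cW=V$, the allowed inputs form a compact set independent of $x$ and the objective is continuous. Its unique minimizer is then continuous.
\end{proof}

For \eqref{eq:sys}, $K$ is $T$-periodic and mode-dependent. The conditions of Corollary~\ref{cor:global}(a) thus give global mean square stabilization by a bounded continuous feedback.

\section{Examples}\label{sec:ex}

All examples have $T=1$, independent identically distributed modes, $\|u_k\|\le1$ and no state constraint. We let $a_k=2$ with probability $2^{-\kappa}$, and $a_k=0$ otherwise.

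\subsection{Quadratic Tests}
Take $x_{k+1}=a_kx_k+u_k$ with $\kappa=2$. This plant is stabilizable, and $\cT$ has spectral radius one. The layer carried by the mode $a=2$ is neither MSS nor bounded, so $\cW^+$ vanishes in that mode. By Theorem~\ref{thm:plain}, the region there has closure $[-1,1]$.

Next take $A=\begin{bsmallmatrix}1&1\\0&1\end{bsmallmatrix}$, with $B=I$ in a nominal mode and $B=0$ in a failure mode, both of positive probability. The programs of \cite{so24} require a positive definite quadratic form that does not increase during a failure of any length. They are infeasible, because $A^k$ is unbounded. Yet $u_k=-Ax_k$ stabilizes the unconstrained plant, so $\cR^*=V$ by Corollary~\ref{cor:global}.

\subsection{Necessity of Higher Moments}
For $d\ge2$ and $\kappa>2$, consider
\begin{equation}\label{eq:chain}
\begin{aligned}
h_{k+1}&=a_kh_k,\qquad x^1_{k+1}=x^1_k+h_k+u^1_k,\\
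x^j_{k+1}&=x^j_k+s_kx^{j-1}_k+u^j_k\qquad(2\le j\le d),
\end{aligned}
\end{equation}
where superscripts index components and the mode is $(a_k,s_k)$. The plant is stabilizable, since $h$ is MSS and unconstrained inputs can cancel all the $x^j$. It has a flag with $d$ bounded layers below the layer of $h$, which is $q$-stable iff $q<\kappa$. So $\cW^+=V$, and Theorem~\ref{thm:plain} gives $\cR=V$ when $\kappa>2^d$.

\begin{theorem}\label{thm:sharp}
In a mode with $a_0=2$, the region $\cR$ of \eqref{eq:chain} is the hyperplane $\{h=0\}$ in each of the following cases:
\begin{enumerate}
\item[(a)] $d=2$, $s_k\equiv1$ and $2<\kappa\le4$;
\item[(b)] the $s_k$ are independent fair signs, independent of $(a_k)$, and $2<\kappa\le2(3/2)^{d-1}$.
\end{enumerate}
Hence the order $2^d$ in \textup{(M)} cannot be lowered for $d=2$, and cannot be lowered below $2(3/2)^{d-1}$ for any $d\ge2$.
\end{theorem}
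\begin{proof}
Corollary~\ref{cor:global}(a), applied to the plant on $\{h=0\}$, shows that this hyperplane lies in $\cR$. Now let $h_0\ne0$ and fix an admissible trajectory. The event
\[
E_n=\{a_0=\dots=a_{n-1}=2,\ a_n=0\}
\]
has probability at least $c2^{-\kappa n}$. On $E_n$ and for $k>n$, $x^1_k$ differs from $(2^{n+1}-1)h_0$ by at most $k+|x_0^1|$. For large $n$ it therefore has the sign of $h_0$ and satisfies
\begin{equation}\label{eq:kick}
|x^1_k|\ge2^n|h_0|\qquad\text{for }n<k\le2^{n-1}|h_0| .
\end{equation}

(a) On $E_n$ we have $|x^2_{n+1}|\le C2^n$. Summing \eqref{eq:kick} gives $|x^2_k|\ge c4^n$ at $k=\lfloor2^{n-1}|h_0|\rfloor$. At these times the mean square is at least $c2^{(4-\kappa)n}$, so it does not tend to zero.

(b) Take $L^2$ norms conditionally on $E_n$, and put $r_j=2^{n(3/2)^{j-1}}$. We claim that there are $b_j,c_j>0$ such that, for large $n$,
\[
\|x^j_k\|_2\ge c_jr_j\qquad\text{for }b_jr_j\le k\le2b_jr_j .
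\]
For $j=1$ this follows from \eqref{eq:kick}. Assume it for some $j<d$. Given $E_n$, the terms $s_lx^j_l$ with $l\ge1$ are orthogonal, because $s_l$ is independent of the earlier signs and of $(a_k)$. For $k>2b_jr_j$ it follows that
\[
\|x^{j+1}_k\|_2\ge\Big(\sum_{l=1}^{k-1}\|x^j_l\|_2^2\Big)^{1/2}-k-C\ge c'r_{j+1}-k-C .
\]
Since $r_{j+1}/r_j\to\infty$, the claim holds for $j+1$ with $b_{j+1}=c_{j+1}=c'/4$. Along a sequence of times tending to infinity, the unconditional mean square is thus at least $c2^{-\kappa n}r_d^2\ge c$.
\end{proof}

\begin{remark}
In the plant of case (a), the region drops from $\mathbb R^3$ to a plane when the probability of $a_k=2$ reaches $1/16$. With $s_k\equiv0$ instead, $\{h=0\}$ is a single bounded layer and $\cR=V$ for every $\kappa>2$. The two plants have the same diagonal blocks, so their covariance operators have the same spectrum. Thus, in contrast with the single-mode case, stabilizability and this spectrum together do not decide whether $\cR=V$.
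\end{remark}

\section{Conclusion}
For constrained periodic MJLS, Theorem~\ref{thm:rapid} determines the rapid region of attraction up to its relative boundary, and Corollary~\ref{cor:global} says exactly when it is the whole space. Theorem~\ref{thm:plain} does the same for convergence without a rate, for stabilizable plants whose kernel has interior and which satisfy (M). When (M) fails, we have in general only the bounds $\cR^*\subset\cR\subset\cK_{\cW^+}$. Theorem~\ref{thm:sharp} shows that the answer then depends on higher moments and on how the blocks are coupled. For $d\ge3$, the best order in (M) lies between $2(3/2)^{d-1}$ and $2^d$, and we have not determined it.

\end{document}
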